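# On the price of structured posterior covariances for Thompson sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling is often run with a Gaussian posterior whose covariance is diagonal, low-rank, Kronecker-factored or otherwise constrained. However, the worst-case $\sqrt T$ guarantees for Gaussian samplers in linear bandits use the full covariance, and it has remained open how much of it can be discarded. We determine the best regret exponent for every number of covariance parameters. In dimension $d\ge3$, any family with at most $\lfloor d^2/4\rfloor$ parameters has linear regret up to logarithms, however its covariance is fitted to the design. One more parameter permits regret $\tilde O(T^{3/4})$. The exponent then falls through $2/3, 5/8,\dots$ at thresholds given by Turán numbers, and it reaches $1/2$ only with all $d(d+1)/2$ parameters. If the covariance is fitted by the evidence lower bound, there is no intermediate regime: a single polynomial constraint forces Bayesian regret $T^{1-o(1)}$ under the correct prior. The same trade-off between parameters and regret holds for optimistic algorithms.

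## 1 Introduction

Thompson sampling draws a parameter from the posterior and acts as if the draw were true. In a $d$-dimensional linear bandit with horizon $T$, it has Bayesian regret $\tilde O(d\sqrt T)$ [17]. With an inflated covariance, its worst-case regret is $\tilde O(d^{3/2}\sqrt T)$ [2, 3]. The posterior covariance has $d(d+1)/2$ free entries, so large models replace it by a structured matrix. Common choices are diagonal matrices [4, 6], Kronecker products [19], diagonal plus low-rank precisions [14] and sketches [12].

It has not been known which structures preserve the regret guarantee. In the experiments of Riquelme et al. [16], one diagonal approximation performs well and another performs poorly. Phan et al. [15] prove that specially constructed approximations cause linear regret, which does not show that any given family is inadequate. Clavier et al. [7] prove a $\tilde O(\sqrt T)$ bound for variational Thompson sampling, but use the family of all Gaussians.

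This work determines how many covariance parameters are needed for a given regret. We allow every semialgebraic family and every deterministic way of fitting it to the actions played. In Sec. 3 we isolate a property that we call *leakage*: a family cannot be uncertain in a poorly observed direction without also being uncertain in a well observed one. If the sampler keeps this variance, it makes errors in decisions that the data have already settled. If it removes the variance, it stops exploring.

In Sec. 4 we show that leakage follows from a dimension count, and we construct families that match the resulting bounds. The best exponent is a staircase in the number of parameters, and we locate every step exactly.

In Sec. 5 we turn to two variants. Variational inference fails for every constrained family, including those that perform well under another fit. Optimistic algorithms follow the same staircase as Thompson sampling. Sec. 2 fixes the setting, and the appendices contain the proofs.

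## 2 Background

### 2.1 Linear bandits

**Model.** In round $t=1,\dots,T$ the learner receives a finite set $A_t$ in the unit ball of $\mathbb R^d$, where $d\ge3$. It chooses $a_t\in A_t$ and observes $y_t=\langle a_t,\theta\rangle+\varepsilon_t$, with independent noise $\varepsilon_t\sim\mathcal N(0,1)$. The sets are fixed before play begins. The expected regret is
$$
\mathrm{Reg}_T(\theta)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in A_t}\langle a,\theta\rangle-\langle a_t,\theta\rangle\Big).
$$
The worst-case and Bayesian regrets are
$$
R_T=\sup_{A_1,\dots,A_T}\ \sup_{\|\theta\|\le1}\mathrm{Reg}_T(\theta),\qquad
B_T=\sup_{A_1,\dots,A_T}\mathbb E_{\theta\sim\mathcal N(0,I)}\,\mathrm{Reg}_T(\theta).
$$
All our lower bounds use only two actions per round.

**Posterior.** Under the prior $\mathcal N(0,I)$, the posterior before round $t$ is $\mathcal N(m_t,V_t^{-1})$, where
$$
V_t=I+\sum_{u<t}a_ua_u^\top,\qquad m_t=V_t^{-1}\sum_{u<t}a_uy_u .
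$$

### 2.2 Structured Thompson sampling

**Definition 1 (Covariance family).** A *covariance family* is a nonempty semialgebraic set $\mathcal C$ of positive semidefinite $d\times d$ matrices that is closed under multiplication by positive scalars. Its *number of parameters* is $\dim\mathcal C$.

A set is semialgebraic if it is described by finitely many polynomial equations and inequalities. This covers parametrisations built from sums, products, inverses, sparsity patterns and eigendecompositions. A family parametrised in this way by $p$ real numbers has dimension at most $p$.

**Definition 2 (Structured sampler).** A *fitting rule* is a deterministic map from the list of nonzero matrices $a_ua_u^\top$, $u<t$, to a matrix $\Sigma_t\in\mathcal C$. The rule may depend on $T$. The associated *sampler* draws
$$
x_t\sim\mathcal N(m_t,\rho_t\Sigma_t)\quad\text{and plays}\quad a_t\in\arg\max_{a\in A_t}\langle a,x_t\rangle .
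$$
The factor $\rho_t\in[1,\rho]$ may be any function of the past.

Every function of $V_t$ with values in $\mathcal C$ is a fitting rule. This includes covariances fitted by the forward or reverse KL divergence, an $\alpha$-divergence or a Wasserstein distance. Deterministic sketches are also included. Any fixed inflation, however large, can be absorbed into the rule, and $\rho_t$ covers the usual slowly growing schedules. We assume $\rho=T^{o(1)}$ in statements about large $T$.

The sampler is given the exact mean and unlimited computation, so the lower bounds concern only what $\mathcal C$ can express. Some restriction on the rule is needed for the count to be meaningful. If fresh randomness were allowed, one could draw $z\sim\mathcal N(0,V_t^{-1})$ and use the rank-one matrix $zz^\top$. The resulting sample would again have the full covariance $V_t^{-1}$.

## 3 Leakage of variance

We describe two ways to turn an error in the covariance into regret. We then give a condition under which one of them is always available.

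**Symmetric rounds.** If $A_t=\{b,-b\}$, both actions add $bb^\top$ to the design. After any sequence of such rounds, $V_t$ and $\Sigma_t$ are therefore deterministic. The next action set can be chosen with knowledge of $\Sigma_t$ and still be fixed in advance.

**Traps and probes.** Suppose $\Sigma_t$ has too little variance along a unit vector $a$. We offer $\{0,a\}$ in all remaining rounds and call this a *trap*. If the estimate of $\langle a,\theta\rangle$ is wrongly negative, the sampler plays $0$ and never corrects it. The regret is of order $T\|a\|_{V_t^{-1}}$ (Lemma 2 in App. C).

Suppose instead that $b^\top\Sigma_tb\ge\tau^2$. We offer $\{b,-b\}$ and call this a *probe*. For a parameter with $|\langle b,\theta\rangle|$ of order $\tau$, the sampler chooses the wrong sign with constant probability (Lemma 3 in App. C).

**Nested invariances.** Observations with actions in a subspace $F$ have a likelihood that is invariant under translations of $\theta$ along $F^\perp$. Kurle et al. [11] showed that mean-field variational inference fails to represent this invariance in a linear model. We use a chain of such subspaces, observed with geometrically increasing precision.

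**Definition 3 (Leakage).** Let $F_1\supset\dots\supset F_\ell$ be subspaces and let $\kappa\in(0,1]$. The family $\mathcal C$ *leaks along this chain with constant $\kappa$* if, for every $\Sigma\in\mathcal C$, there are a level $i$ and unit vectors $a\in\mathbb R^d$, $b\in F_i$ with
$$
\operatorname{dist}(a,F_i)\ge\kappa,\qquad b^\top\Sigma b\ge\kappa\,a^\top\Sigma a. \tag{1}
$$

If $b^\top\Sigma b$ is large, we probe along $b$. If it is small, so is $a^\top\Sigma a$, and we set a trap along $a$. Balancing the two cases gives the following bound (App. C).

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. If $\mathcal C$ leaks along a chain of length $\ell$ with constant $\kappa$, and $T\ge16d$, then every sampler over $\mathcal C$ satisfies*
$$
R_T\ge\frac{c\,\kappa^{3/2}}{\ell d}\cdot\frac{T^{\frac12+\frac1{2\ell}}}{\sqrt{\rho\log T}} .
$$
*If $\ell=1$, it also satisfies $B_T\ge c\,\kappa^3T/(\rho\log T)$.*

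## 4 The trade-off between parameters and regret

### 4.1 Families used in practice

The standard families leak along a single subspace with $\kappa\ge1/3$. By Proposition 1, each has $B_T\ge cT/(\rho\log T)$ for every fitting rule and all $T\ge16d$, with an absolute constant $c$.

**Diagonal and block-diagonal covariances.** Let coordinates $1$ and $2$ lie in different blocks. The vectors $a=(e_1+e_2)/\sqrt2$ and $b=(e_1-e_2)/\sqrt2$ have equal variance under every member of the family. Thus (1) holds with $F_1=a^\perp$ and $\kappa=1$.

**Low-rank corrections.** Let $\Sigma=\Delta\pm WW^\top$, with $\Delta$ diagonal, $W\in\mathbb R^{d\times r}$ and $d\ge2r+2$. By the Woodbury identity, the minus sign covers diagonal plus low-rank precisions. Let $U$ be the span of $e_{2j-1}+e_{2j}$, $j\le r+1$, and let $J$ negate the even coordinates. Then $JU\subset U^\perp$ and $J\Delta J=\Delta$.

Since $\dim U>r$, we can choose a unit $a\in U$ with $W^\top a=0$ for the plus sign, or with $W^\top Ja=0$ for the minus sign. In both cases (1) holds with $b=Ja$, $F_1=U^\perp$ and $\kappa=1$.

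**Kronecker products.** Let $\Sigma=G\otimes H$, with positive semidefinite factors of fixed sizes at least two. Put $a=(e_1\otimes e_1+e_2\otimes e_2)/\sqrt2$ and $b_0=(e_1\otimes e_1-e_2\otimes e_2)/\sqrt2$. Then
$$
a^\top\Sigma a=b_0^\top\Sigma b_0+2G_{12}H_{12}\le b_0^\top\Sigma b_0+G_{11}H_{22}+G_{22}H_{11}.
$$
The right side is the sum of the variances along $b_0$, $e_1\otimes e_2$ and $e_2\otimes e_1$. These vectors lie in $F_1=a^\perp$, so (1) holds with $\kappa=1/3$.

### 4.2 Arbitrary families

Define the Turán numbers
$$
N_\ell=\max\Big\{\sum_{i<j}n_in_j:\ n_1,\dots,n_\ell\in\mathbb Z_{\ge0},\ \sum_in_i=d\Big\}
$$
and the thresholds
$$
p_1=0,\qquad p_2=N_2+1=\lfloor d^2/4\rfloor+1,\qquad p_\ell=N_\ell+2\quad(\ell\ge3).
$$
When $\ell$ divides $d$, we have $N_\ell=(1-1/\ell)d^2/2$. For all $\ell\ge d$, we have $p_\ell=d(d-1)/2+2$.

**Theorem 1 (Parameters and regret).**

*(a) Let $1\le\ell\le d-1$ and $\dim\mathcal C<p_{\ell+1}$. There is $c_{\mathcal C}>0$ such that, for all $T\ge16d$, every sampler over $\mathcal C$ satisfies*
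$$
R_T\ge c_{\mathcal C}\,T^{\frac12+\frac1{2\ell}}\big/\sqrt{\rho\log T}.
$$
*If $\dim\mathcal C\le\lfloor d^2/4\rfloor$, then also $B_T\ge c_{\mathcal C}T/(\rho\log T)$.*

*(b) For every $\ell\ge2$ there is a family with at most $p_\ell$ parameters over which, for each $T\ge2$, some sampler satisfies*
$$
R_T\le C\,d^{3/2}\,T^{\frac12+\frac1{2\ell}}\log T .
$$
*The constant $C$ is absolute.*

*(c) If $\dim\mathcal C<d(d+1)/2$, there are $c_{\mathcal C},\delta_{\mathcal C}>0$ such that, for all large $T$, every sampler over $\mathcal C$ satisfies $R_T\ge c_{\mathcal C}T^{1/2+\delta_{\mathcal C}}$.*

Together with the known bound for the full covariance, this determines the best exponent of $T$ for every budget $p$.

| Number of parameters | Best regret exponent |
|---|---|
| $p\le\lfloor d^2/4\rfloor$ | $1$ |
| $p_\ell\le p<p_{\ell+1}$, for $2\le\ell\le d-1$ | $\frac12+\frac1{2\ell}$ |
| $d(d-1)/2+2\le p<d(d+1)/2$ | arbitrarily close to $\frac12$, but never $\frac12$ |
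| $p=d(d+1)/2$ | $\frac12$ |

For example, when $d=10$ the exponents $3/4$, $2/3$, $5/8$ and $1/2$ require exactly $26$, $35$, $39$ and $55$ parameters.

**Lower bound.** The largest manifold of chains of $\ell$ subspaces has dimension $N_{\ell+1}$. To avoid leakage along a chain, a family must contain matrices whose eigenspaces approach that chain and whose eigenvalues separate. This takes $N_{\ell+1}$ parameters for the chain and one for the scale. With two or more nonzero variance levels, it takes one more to make their ratio small. App. D makes this count precise and proves (a).

**Upper bound.** Let $K=T^{1/\ell}$, and let $\Pi_i$ project onto the eigenvectors of $V_t$ with eigenvalues in $[K^{i-1},K^i)$. We use
$$
\Sigma_t=\beta^2\sum_{i=1}^{\ell-1}K^{1-i}\,\Pi_i,\qquad \beta=1+\sqrt{2\log T+d\log(1+T/d)} . \tag{2}
$$
This rule rounds posterior variances up to a geometric grid and sets the smallest ones to zero. Each of these errors costs $\tilde O(\sqrt{KT})$ regret. App. E proves (b).

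**A single constraint.** Part (c) needs a different argument, because a constrained family can contain every chain of eigenspaces. Suppose a nonzero polynomial of degree $D$ vanishes on $\mathcal C$, and put $\gamma=10d^2D^2$. Lemma 5 in App. F gives, for every large $K$, a matrix $S$ such that
$$
K^{-\gamma}I\preceq S\preceq I,\qquad\text{and no }\Sigma\in\mathcal C\text{ satisfies }K^{-1}S\preceq\Sigma\preceq KS. \tag{3}
$$
If the posterior covariance is proportional to $S$, every fit is wrong by a factor $K$ in some direction. This again supplies a trap or a probe.

## 5 Variational fitting and optimism

**Variational fitting.** Maximising the evidence lower bound (ELBO) is equivalent to minimising
$$
\mathrm{KL}\big[\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(m_t,V_t^{-1})\big]=\tfrac12\Big(\|\mu-m_t\|_{V_t}^2+\operatorname{tr}(V_t\Sigma)-\log\det(V_t\Sigma)-d\Big).
$$
The optimal mean is $m_t$. Since $\mathcal C$ is closed under scaling, every local minimiser satisfies $\operatorname{tr}(V_t\Sigma)=d$. It therefore cannot overestimate any variance by more than a factor $d$. The error forced by (3) must then be an underestimate, which gives the following result (App. F).

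**Theorem 2 (Variational fitting).** *Suppose a nonzero polynomial of degree $D$ vanishes on $\mathcal C$. Such a polynomial exists whenever $\dim\mathcal C<d(d+1)/2$. For all large $T$, every sampler over $\mathcal C$ whose rule satisfies $\operatorname{tr}(V_t\Sigma_t)\le d$ has*
$$
\min(R_T,B_T)\ge\frac{c\,T}{(4\rho\log T)^{10d^2D^2}}=T^{1-o(1)},
$$
*where $c>0$ is absolute.*

For every $\epsilon>0$, there is thus a family that has regret $O(T^{1/2+\epsilon})$ under the rule (2) and nearly linear regret under the ELBO. To see this, take the family of Theorem 1(b) with $\ell>\max(d,1/\epsilon)$.

**Optimism.** Structured covariances also serve as confidence ellipsoids. The *optimistic algorithm* associated with a fitting rule plays
$$
a_t\in\arg\max_{a\in A_t}\Big(\langle a,m_t\rangle+\sqrt{\rho_t\,a^\top\Sigma_ta}\Big).
$$

**Theorem 3 (Optimism).** *For all large $T$, the bounds on $R_T$ in Theorem 1(a), (b) and (c) also hold for optimistic algorithms.*

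The proof replaces each probe $\{b,-b\}$ by $\{0,b\}$ or $\{0,-b\}$ (App. G).

## 6 Related work

The closest negative results are those of Phan et al. [15]. They identify under-exploration and over-exploration as the two failures of approximate Thompson sampling, and they construct approximations with small $\alpha$-divergence and linear regret. Mazumdar et al. [13] give a related example. Our traps and probes exploit the same two failures. In those works, the approximation is chosen to be harmful. Here the learner chooses both the family and the fit, and the bounds hold for the best choice.

Positive results for approximate sampling require an accurate approximation. Clavier et al. [7] use unrestricted Gaussians and argue informally against the mean-field assumption. Huang et al. [9] preserve the usual rates in linear bandits under bounded $\alpha$-divergence errors. By (3), no constrained family keeps even the KL error bounded over all Gaussian posteriors.

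For sketched covariances, Kuzborskij et al. [12] bound the regret in terms of the spectrum that the sketch discards. Wen et al. [18] point out that such bounds become vacuous for heavy spectral tails, and they let the sketch grow. These results concern particular sketches. Theorems 1 and 3 show that no semialgebraic covariance structure of size at most $d^2/4$ avoids nearly linear regret, even with the exact mean. Hamidi and Bayati [8] study a different obstacle, the need to inflate the exact posterior in high dimension. Our rules may use any fixed inflation.

Our upper bound uses the confidence sets of Abbasi-Yadkori et al. [1]. It adapts the optimism argument of Agrawal and Goyal [3], in the convex form due to Abeille and Lazaric [2]. Lemma 5 uses the isolation argument of Klivans and Spielman [10].

## 7 Conclusion

We have determined the best regret exponent of Gaussian Thompson sampling, and of its optimistic counterpart, for every number of covariance parameters. An exponent below one requires more than $d^2/4$ parameters, and the exponent $1/2$ requires all of them. Under the ELBO, even an exponent below one requires all of them.

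The lower bounds use worst-case action sets, so they are compatible with good performance on benign data. They do not cover forced exploration or non-Gaussian samplers. Their constants are absolute for the Bayesian bounds of Sec. 4.1, but depend on the family in general. The upper bounds show what a family can express, and they do not save memory, because (2) is computed from $V_t$.

## Appendix A: Notation

We write $\|x\|_M^2=x^\top Mx$ and use $\preceq$ for the semidefinite order. The orthogonal projector onto a subspace $F$ is $P_F$, and matrix norms are operator norms. The letter $c$ denotes a positive absolute constant that may change between occurrences.

For standard normal $Z$, let $\Psi(z)=\Pr(Z\ge z)$. Then $\Psi(z)\le e^{-z^2/2}$ for $z\ge0$. A centred normal variable with variance in $[1/2,1]$ has density at least $\phi_0=e^{-4}/\sqrt{2\pi}$ on $[-2,2]$.

## Appendix B: Standard results

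**Fact 1 (Confidence and potential; [1, Theorem 2, Lemmas 10 and 11]).** Let $\|\theta\|\le1$, and let $\beta$ be as in (2). For any learner, with probability at least $1-1/T$, we have $\|m_t-\theta\|_{V_t}\le\beta$ for all $t\le T$. Moreover, every sequence of actions satisfies
$$
\sum_{t\le T}\|a_t\|^2_{V_t^{-1}}\le2d\log(1+T/d).
$$

**Fact 2 (Semialgebraic dimension; [5, Secs. 2.2 and 2.8]).** Sets and maps defined by first-order formulas over the ordered field of reals are semialgebraic. In particular, this holds for ordered eigenvalues and spectral projectors. Dimension adds under products and takes the maximum under finite unions. For a nonempty semialgebraic set $X$:

1. A semialgebraic image of $X$ has dimension at most $\dim X$.
2. The closure $\overline X$ and the Zariski closure of $X$ have dimension $\dim X$.
3. The set $\overline X\setminus X$ has dimension less than $\dim X$.

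By item 2, a nonzero polynomial vanishes on $\mathcal C$ whenever $\dim\mathcal C<d(d+1)/2$.

**Fact 3 (Subspaces).** The orthogonal decompositions of $\mathbb R^d$ into subspaces of dimensions $n_1,\dots,n_\ell$ form the manifold $O(d)/\prod_iO(n_i)$, of dimension $\sum_{i<j}n_in_j$. Represented by projectors, this manifold is semialgebraic. If $\dim E=\dim F$, then $\|P_E-P_F\|$ is the maximum of $\operatorname{dist}(a,F)$ over unit vectors $a\in E$.

## Appendix C: From leakage to regret

A *symmetric prefix* is an initial sequence of sets $\{b_u,-b_u\}$. Every $V\succeq I$ is the design of a symmetric prefix of length at most $\operatorname{tr}V$. Indeed, an eigenvalue $1+\lambda$ is produced by $\lceil\lambda\rceil$ rounds along the corresponding eigenvector.

In the next three lemmas, $V$, $\Sigma$ and $m$ denote the design, fitted covariance and mean after a symmetric prefix.

**Lemma 1.** *The matrices $V$ and $\Sigma$ are deterministic and do not depend on $\theta$. Given $\theta$,*
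$$
m\sim\mathcal N\big((I-V^{-1})\theta,\ V^{-1}-V^{-2}\big). \tag{4}
$$
*If $\theta\sim\mathcal N(0,I)$, then $m\sim\mathcal N(0,I-V^{-1})$, and $\theta-m\sim\mathcal N(0,V^{-1})$ is independent of the history.*

*Proof.* Write $a_u=\varsigma_ub_u$, where $\varsigma_u=\pm1$. Then $a_ua_u^\top=b_ub_u^\top$, which gives the first claim. Each sign is chosen before $\varepsilon_u$ is drawn, so the variables $\varsigma_u\varepsilon_u$ are independent standard normals. Now (4) follows from
$$
Vm=(V-I)\theta+\sum_ub_u\varsigma_u\varepsilon_u .
$$
Integrating over $\theta$ gives the marginal law of $m$. The last claim holds because the posterior is $\mathcal N(m,V^{-1})$ with $V$ deterministic. ∎

**Lemma 2 (Trap).** *Suppose the prefix has length at most $T/2$ and $V\succeq2I$. Let $a$ be a unit vector, put $s=\|a\|_{V^{-1}}$, and assume*
$$
a^\top\Sigma a\le\frac{s^2}{4\rho\log T}. \tag{5}
$$
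*If all remaining sets are $\{0,a\}$, then $\mathrm{Reg}_T(sa)\ge csT$ and the Bayesian regret is at least $cs^2T$.*

*Proof.* Playing $0$ changes neither $m$ nor $\Sigma$. Suppose $\langle a,m\rangle\le-s$. Until $a$ is first played, each round selects it with probability at most $\Psi(2\sqrt{\log T})\le T^{-2}$. Thus, with probability at least $1/2$, it is never played. If also $\langle a,\theta\rangle\ge s$, the conditional expected regret is at least $sT/4$.

Take $\theta=sa$, which has norm at most one. By (4) and $V\succeq2I$, the variable $\langle a,m\rangle$ has mean at most $s$ and variance at least $s^2/2$. Hence it is at most $-s$ with probability at least $\Psi(3)$.

Under the prior, $\langle a,m\rangle$ is centred with variance in $[1/2,1]$. It lies in $[-2s,-s]$ with probability at least $\phi_0s$. Independently, $\langle a,\theta-m\rangle\ge3s$ with probability $\Psi(3)$. Together these events imply both conditions of the first paragraph. ∎

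**Lemma 3 (Probe).** *Suppose the next set is $\{b,-b\}$ and $b^\top\Sigma b\ge\tau^2$, where $\tau>0$.*

*(i) If $|\langle b,(I-V^{-1})\theta\rangle|\le2\tau$, the expected regret of this round is at least $\Psi(2)|\langle b,\theta\rangle|$.*

*(ii) If $\|b\|=1$, $\tau\le1$ and $V\succeq2I$, its Bayesian regret is at least $c\tau^2$.*

*Proof.* For (i), assume by symmetry that $\langle b,\theta\rangle>0$. By (4), $\langle b,m\rangle\le2\tau$ with probability at least $1/2$. On this event, the sample $x$ has $\langle b,x\rangle<0$ with conditional probability at least $\Psi(2)$. The sampler then loses $2\langle b,\theta\rangle$.

For (ii), condition on the history. The action is independent of $\theta$, and the conditional mean of $|\langle b,\theta\rangle|$ is at least $|\langle b,m\rangle|$. The conditional regret is therefore at least $2|\langle b,m\rangle|$ times the probability that $\langle b,x\rangle$ and $\langle b,m\rangle$ have opposite signs. If $|\langle b,m\rangle|\in[\tau/2,\tau]$, this is at least $\tau\Psi(1)$. That event has probability at least $\phi_0\tau$. ∎

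**Proof of Proposition 1.** Put
$$
K=T^{1/\ell},\qquad \alpha_i^2=\frac{K^i}{T}\le1,\qquad \tau^2=\frac{\kappa^3K}{12\rho T\log T}.
$$
Begin with a symmetric prefix that produces the design
$$
V_0=2I+\frac1{16d\ell}\sum_{j=1}^\ell K^jP_{F_j}. \tag{6}
$$
Its length is at most $2d+T/16\le T/4$.

While fewer than $\lfloor T/2\rfloor$ rounds have been scheduled, apply (1) to the current fitted covariance $\Sigma$ and obtain $(i,a,b)$. If $\alpha_i^2b^\top\Sigma b\ge\tau^2$, append the probe $\{\alpha_ib,-\alpha_ib\}$ and say that it has level $i$. Otherwise, fill all remaining rounds with the trap $\{0,a\}$. If no trap is set, complete the sequence arbitrarily. By Lemma 1, this sequence is deterministic and does not depend on $\theta$.

*Case 1: a trap is set at level $i$.* Let $V$ be the design at that time, and let $n$ be the unit vector along $P_{F_i^\perp}a$. Then $\langle a,n\rangle\ge\kappa$. Probes of level at least $i$ lie in $F_i$ and are orthogonal to $n$. Each of the at most $T/2$ other probes adds at most $K^{i-1}/T$ to $n^\top Vn$. Also $n^\top V_0n\le2+K^{i-1}/2$. Therefore $n^\top Vn\le3K^{i-1}$, and the Cauchy–Schwarz inequality gives
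$$
s^2=a^\top V^{-1}a\ge\frac{\langle a,n\rangle^2}{n^\top Vn}\ge\frac{\kappa^2K^{1-i}}3 .
$$
By (1) and the rule for setting a trap,
$$
a^\top\Sigma a\le\frac{\tau^2}{\kappa\alpha_i^2}=\frac{\kappa^2K^{1-i}}{12\rho\log T}\le\frac{s^2}{4\rho\log T}.
$$
Lemma 2 applies. Since $K^{1-i}\ge K/T$, it gives $R_T\ge c\kappa\sqrt{KT}$. If $\ell=1$, it also gives $B_T\ge c\kappa^2T$.

*Case 2: no trap is set.* There are at least $T/8$ probes, so some level $i$ occurs at least $T/(8\ell)$ times. Consider the parameters $\theta^{(j)}=(\tau/\alpha_i)e_j$, $j=1,\dots,d$, which have norm at most one. Every probe of level $i$, with current design $V$, satisfies
$$
|\langle\alpha_ib,(I-V^{-1})\theta^{(j)}\rangle|\le\tau,\qquad \sum_{j=1}^d|\langle\alpha_ib,\theta^{(j)}\rangle|\ge\tau .
$$
Apply Lemma 3(i) and average over $j$. Since every round has nonnegative regret,
$$
R_T\ge\frac{\Psi(2)\,\tau T}{8\ell d}\ge\frac{c\kappa^{3/2}}{\ell d}\sqrt{\frac{KT}{\rho\log T}}.
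$$
If $\ell=1$, then $\alpha_1=1$, and Lemma 3(ii) gives $B_T\ge c\tau^2T\ge c\kappa^3T/(\rho\log T)$. ∎

## Appendix D: Leakage from dimension

Theorem 1(a) follows from Proposition 1 and the next lemma.

**Lemma 4.** *If $1\le\ell\le d-1$ and $\dim\mathcal C<p_{\ell+1}$, then $\mathcal C$ leaks along some chain of length $\ell$ with some constant $\kappa>0$.*

*Proof.* Split $d$ into $\ell+1$ positive parts $n_1,\dots,n_{\ell+1}$ that are as equal as possible. These parts attain $N_{\ell+1}$. Put $k_i=n_{i+1}+\dots+n_{\ell+1}$, and let $\mathcal F$ be the set of chains with dimensions $k_1>\dots>k_\ell$. By Fact 3, $\dim\mathcal F=N_{\ell+1}$.

*Choice of the chain.* For $\Sigma\in\mathcal C$, let $\mu_1\le\dots\le\mu_d$ be its eigenvalues. Call $\Sigma$ *separated* if $\mu_{k_i}<\mu_{k_i+1}$ for all $i$. In that case, let $E_i$ be the span of the eigenvectors for its $k_i$ smallest eigenvalues, and write $E=(E_1,\dots,E_\ell)$. Define
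$$
X=\Big\{\big(E,\ \mu_{k_1}/\mu_{k_1+1}\big):\ \Sigma\in\mathcal C\text{ separated},\ \operatorname{tr}\Sigma=1\Big\}\subset\mathcal F\times[0,1].
$$
The set $\mathcal C\setminus\{0\}$ is semialgebraically the product of $(0,\infty)$ and its trace-one slice. By Fact 2, $\dim X\le\dim\mathcal C-1$.

We claim that $\overline X$ does not contain $\mathcal F\times\{0\}$. This is clear if $X$ is empty.

- If $\ell=1$, then $\dim\mathcal C\le N_2$, so $\dim\overline X<\dim\mathcal F$.
- If $\ell\ge2$, then $\dim X\le N_{\ell+1}$. A separated matrix has $\mu_{k_1}\ge\mu_{k_2+1}>0$, so $X$ misses $\mathcal F\times\{0\}$. Thus $\overline X\cap(\mathcal F\times\{0\})$ lies in $\overline X\setminus X$, whose dimension is less than $N_{\ell+1}$.

Choose a chain $F$ with $(F,0)\notin\overline X$. There is $\kappa\in(0,1)$ such that every $(E,r)\in X$ satisfies
$$
r\ge\kappa\qquad\text{or}\qquad\max_i\|P_{E_i}-P_{F_i}\|\ge\kappa. \tag{7}
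$$

*Verification of (1).* Fix $\Sigma\in\mathcal C$. By the Courant–Fischer theorem, each $F_i$ contains a unit vector $b$ with $b^\top\Sigma b\ge\mu_{k_i}$. It remains to find $i$ and a unit vector $a$ with $\operatorname{dist}(a,F_i)\ge\kappa$ and $\kappa\,a^\top\Sigma a\le\mu_{k_i}$.

Suppose $\mu_{k_i}\ge\kappa\mu_{k_i+1}$ for some $i$. The span of the first $k_i+1$ eigenvectors meets $F_i^\perp$ nontrivially, because their dimensions sum to $d+1$. A unit vector $a$ in the intersection has $\operatorname{dist}(a,F_i)=1$ and $a^\top\Sigma a\le\mu_{k_i+1}\le\mu_{k_i}/\kappa$.

Otherwise, $\Sigma$ is separated and $\mu_{k_1}/\mu_{k_1+1}<\kappa$. Apply (7) to $\Sigma/\operatorname{tr}\Sigma$. By Fact 3, there are $i$ and a unit vector $a\in E_i$ with $\operatorname{dist}(a,F_i)\ge\kappa$. This vector has $a^\top\Sigma a\le\mu_{k_i}$. ∎

## Appendix E: Matching families

**Proof of Theorem 1(b).** Let $\mathcal C_\ell$ consist of the matrices
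$$
\sigma\sum_{i=1}^{\ell-1}r^{i-1}\Pi_i,\qquad \sigma>0,\quad 0<r\le1,
$$
where the $\Pi_i$ project onto mutually orthogonal subspaces, which may be zero. For each choice of ranks, the projectors range over a set of dimension at most $N_\ell$, by Fact 3. The scalars $\sigma$ and $r$ add at most two dimensions, and $r$ is absent when $\ell=2$. Hence $\dim\mathcal C_\ell\le p_\ell$. The family does not depend on $T$.

Use the rule (2) with $\rho_t=1$. An eigenvalue $\lambda\in[K^{i-1},K^i)$ of $V_t$ satisfies $1/\lambda\le K^{1-i}\le K/\lambda$. An eigenvalue $\lambda\ge K^{\ell-1}$ satisfies $1/\lambda\le K/T$. Therefore
$$
\Sigma_t\preceq\beta^2KV_t^{-1},\qquad \beta^2V_t^{-1}\preceq\Sigma_t+\eta^2I,\qquad \eta:=\beta\sqrt{K/T}. \tag{8}
$$

Fix a round, and condition on a history with $\|m_t-\theta\|_{V_t}\le\beta$. Write $\mathbb E_t$ for the conditional expectation. Let $h(x)=\max_{a\in A_t}\langle a,x\rangle$, let $a^*$ attain $h(\theta)$, and define
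$$
w_t^2=\mathbb E_t\|a_t\|^2_{V_t^{-1}},\qquad g_t=\mathbb E_t|\langle a_t,x_t-m_t\rangle| .
$$
The Cauchy–Schwarz inequality and (8) give
$$
g_t\le w_t\sqrt{\operatorname{tr}(V_t\Sigma_t)}\le\beta\sqrt{dK}\,w_t .
$$
The conditional regret is
$$
\big[h(\theta)-h(m_t)\big]+\big[h(m_t)-\mathbb E_t\langle a_t,m_t\rangle\big]+\mathbb E_t\langle a_t,m_t-\theta\rangle .
$$

For the first term, (8) gives $h(\theta)\le\langle a^*,m_t\rangle+\|a^*\|_{\Sigma_t}+\eta$. With probability at least $\Psi(1)$, we have $\langle a^*,x_t-m_t\rangle\ge\|a^*\|_{\Sigma_t}$. On that event,
$$
h(\theta)-\eta-h(m_t)\le h(x_t)-h(m_t)\le\langle a_t,x_t-m_t\rangle .
$$
So the first term is at most $\eta+g_t/\Psi(1)$.

By convexity, $h(m_t)\le\mathbb E_th(x_t)=\mathbb E_t\langle a_t,x_t\rangle$. So the second term is at most $g_t$. The third term is at most $\beta w_t$.

Since $1/\Psi(1)<7$, the conditional regret is at most $\eta+9\beta\sqrt{dK}\,w_t$. By Fact 1, histories that violate the confidence bound contribute at most $2$ in total. Summing over rounds, and using the Cauchy–Schwarz inequality with the potential bound of Fact 1, yields
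$$
R_T\le2+\beta\sqrt{KT}+9\beta d\sqrt{2KT\log(1+T/d)}\le Cd^{3/2}\sqrt{KT}\log T. \qquad∎
$$

## Appendix F: Families with a polynomial constraint

**Lemma 5.** *Let $Q$ be a nonzero polynomial of degree $D\ge1$ on symmetric $d\times d$ matrices, and let $\gamma=10d^2D^2$. For all large $K$ there is $S$ with $K^{-\gamma}I\preceq S\preceq I$ such that $Q(\Sigma)\ne0$ whenever $K^{-1}S\preceq\Sigma\preceq KS$.*

*Proof.* Every positive definite matrix can be written as $L\operatorname{Diag}(\delta)L^\top$, with $L$ unit lower triangular and $\delta>0$. Expand
$$
Q\big(L\operatorname{Diag}(\delta)L^\top\big)=\sum_{\nu\in\mathcal A}q_\nu(L)\,\delta^\nu ,
$$
where each $q_\nu$ is a nonzero polynomial and each multi-index has $|\nu|\le D$. The set $\mathcal A$ is nonempty, because $Q$ cannot vanish on the open cone of positive definite matrices.

*Isolating one monomial.* Let $W=dD+1$. Draw $w_i$ independently and uniformly from $\{(i-1)W+1,\dots,iW\}$. With the other weights fixed, $\min_{\nu\in\mathcal A}\langle w,\nu\rangle$ is a concave piecewise linear function of $w_i$. Its slopes lie in $\{0,\dots,D\}$, so it has at most $D$ breakpoints. If two minimisers differ in coordinate $i$, then $w_i$ is a breakpoint. The minimiser therefore fails to be unique with probability at most $dD/W<1$.

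Fix integers $1\le w_1<\dots<w_d\le dW$ with a unique minimiser $\nu^*$. Also fix a unit lower triangular $L_0$ with $q_{\nu^*}(L_0)\ne0$.

*Choice of $S$.* Put
$$
\epsilon=K^{-(2D+3)},\qquad \Lambda=\operatorname{Diag}(\epsilon^{w_1},\dots,\epsilon^{w_d}),\qquad S=L_0\Lambda L_0^\top .
$$
For large $K$ we have $\epsilon^{dW+1}I\preceq S\preceq I$. Moreover, $(2D+3)(dW+1)\le5D\cdot2d^2D=\gamma$.

*Nonvanishing near $S$.* Let $K^{-1}S\preceq\Sigma\preceq KS$. Then $\Sigma=L_0\Lambda^{1/2}M\Lambda^{1/2}L_0^\top$ with $K^{-1}I\preceq M\preceq KI$. Write $M=U\operatorname{Diag}(\zeta)U^\top$, with $U$ unit lower triangular.

Each pivot $\zeta_j$ is a Schur complement in a principal submatrix of $M$, so it lies in $[K^{-1},K]$. Also $U_{ij}^2\zeta_j\le M_{ii}\le K$, which gives $|U_{ij}|\le K$. We obtain $\Sigma=L\operatorname{Diag}(\delta)L^\top$ with
$$
L=L_0\Lambda^{1/2}U\Lambda^{-1/2},\qquad \delta_j=\zeta_j\epsilon^{w_j}.
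$$
Because the weights increase, the entries of $\Lambda^{1/2}U\Lambda^{-1/2}$ below the diagonal are at most $K\sqrt\epsilon$ in absolute value. Thus $L\to L_0$ as $K\to\infty$, uniformly in $\Sigma$. For $\nu\in\mathcal A\setminus\{\nu^*\}$, we have $\delta^\nu/\delta^{\nu^*}\le K^{2D}\epsilon=K^{-3}$. Consequently,
$$
Q(\Sigma)/\delta^{\nu^*}\to q_{\nu^*}(L_0)\ne0
$$
uniformly in $\Sigma$. ∎

Applied to a polynomial that vanishes on $\mathcal C$, the lemma gives (3). Since $\mathcal C$ is closed under scaling, the exclusion in (3) also holds for every positive multiple of $S$.

**Proof of Theorem 1(c).** Take $K=T^{1/(\gamma+2)}$ and $S$ as in (3). Let $T$ be large enough that $K\ge\max(4d,8\rho\log T)$. Put $V_0=KS^{-1}$, so that
$$
KI\preceq V_0\preceq(T/K)I .
$$
Begin with a symmetric prefix that produces $V_0$. Its length is at most $dT/K\le T/4$.

While fewer than $\lfloor T/2\rfloor$ rounds have been scheduled, the current fit $\Sigma$ violates one of the inequalities $K^{-1}V_0^{-1}\preceq\Sigma\preceq KV_0^{-1}$.

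- If the first fails, choose a unit vector $a$ with $a^\top\Sigma a<K^{-1}\|a\|^2_{V_0^{-1}}$. Fill all remaining rounds with the trap $\{0,a\}$.
- Otherwise, choose $b$ with $\|b\|^2_{V_0^{-1}}=1/T$ and $b^\top\Sigma b>\tau^2:=K/T$. Append the probe $\{b,-b\}$.

Each probe has $\|b\|^2\le1/K$ and $bb^\top\preceq V_0/T$. So the probes are admissible, and the design satisfies $V_0\preceq V\preceq2V_0$ throughout this phase.

Suppose a trap is set. Then $s^2=\|a\|^2_{V^{-1}}\ge\frac12\|a\|^2_{V_0^{-1}}\ge K/(2T)$, and $a^\top\Sigma a\le2s^2/K$. Hence (5) holds, and Lemma 2 gives $R_T\ge c\sqrt{KT}$.

Otherwise there are at least $T/8$ probes. Put $\theta^{(j)}=\sqrt K\,V_0^{-1/2}e_j$, which has norm at most one. For each probe, the vector $(\langle b,\theta^{(j)}\rangle)_{j\le d}$ has Euclidean norm $\tau$. Also
$$
|\langle b,V^{-1}\theta^{(j)}\rangle|\le\|b\|_{V^{-1}}\le T^{-1/2}\le\tau .
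$$
Lemma 3(i) therefore applies. Averaging over $j$ gives $R_T\ge c\tau T/d=c\sqrt{KT}/d$. This proves the claim with $\delta_{\mathcal C}=1/(2\gamma+4)$. ∎

**Proof of Theorem 2.** Take $K=4\rho\log T$ and $S$ as in (3). Use a symmetric prefix that produces $V=2S^{-1}\succeq2I$. For large $T$, we have $K\ge d$, and the prefix has length at most $2dK^\gamma\le T/2$.

The assumption $\operatorname{tr}(V\Sigma)\le d$ implies $\Sigma\preceq dV^{-1}\preceq KV^{-1}$. By (3), the inequality $\Sigma\succeq K^{-1}V^{-1}$ must then fail. Some unit vector $a$ therefore satisfies (5). It has $K^{-\gamma}/2\le s^2\le1$, so Lemma 2 gives $\min(R_T,B_T)\ge cTK^{-\gamma}$. ∎

## Appendix G: Optimistic algorithms

**Proof of Theorem 3.** *Upper bound.* Use the rule (2) with $\rho_t=1$. When $\|m_t-\theta\|_{V_t}\le\beta$, (8) and the choice of $a_t$ give
$$
\langle a^*,\theta\rangle\le\langle a_t,m_t\rangle+\|a_t\|_{\Sigma_t}+\eta\le\langle a_t,\theta\rangle+2\beta\sqrt K\,\|a_t\|_{V_t^{-1}}+\eta .
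$$
Summing with Fact 1 proves (b).

*Lower bounds.* Construct the sequence of App. C for (a), or that of App. F for (c), from the given fitting rule. Write $b_t$ for its probe vectors, including any factor $\alpha_i$. They satisfy $\|b_t\|_{\Sigma_t}\ge\tau$. For large $T$, they also satisfy
$$
\|b_t\|^2_{V_t^{-1}}\le\frac{\tau^2}{16\log T}. \tag{9}
$$
In (c), the left side is at most $1/T=\tau^2/K$. In (a), a probe of level $i$ lies in $F_i$, and (6) gives $V_t\succeq2I+K^iP_{F_i}/(16d\ell)$. The left side is then at most $16d\ell/T$. This suffices because $K$ is a positive power of $T$ and $\rho=T^{o(1)}$.

For a given $\theta$, replace each probe by $\{0,\varsigma_tb_t\}$. The deterministic signs $\varsigma_t$ will be chosen so that
$$
\varsigma_t\langle b_t,(I-V_t^{-1})\theta\rangle\ge-\tau/2. \tag{10}
$$
Compare the algorithm with a reference learner that sees the same noise, copies it on the initial prefix, and takes the nonzero action in every probe. The reference learner has the scheduled matrices $V_t$ and $\Sigma_t$. By the proof of Lemma 1, its mean $\tilde m_t$ has the law (4).

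By (9) and (10), we have $\varsigma_t\langle b_t,\tilde m_t\rangle\le-\tau$ with probability at most $T^{-2}$. Outside this event, the optimistic value of $\varsigma_tb_t$ computed from $\tilde m_t$ and $\Sigma_t$ is positive. By induction and a union bound, the two learners agree in all probes with probability at least $1-1/T$.

If the sequence ends in a trap, take $\theta=sa$, and choose the signs so that the left side of (10) is nonnegative. As in Lemma 2, with probability at least $\Psi(3)-1/T$ the learners agree and $\langle a,m\rangle\le-s$ when the trap begins. By (5), the bonus of $a$ is less than $s$. The algorithm then never plays $a$, so $R_T\ge csT$ for large $T$.

If there is no trap, take $\theta=\theta^{(j)}/4$. On the probes counted in the earlier proof, (10) holds for either sign, and we choose the sign with $\varsigma_t\langle b_t,\theta\rangle\le0$. On the other probes, we make the left side of (10) nonnegative. When the learners agree, each counted probe costs $|\langle b_t,\theta^{(j)}\rangle|/4$. Averaging over $j$ gives the earlier lower bounds, up to an absolute constant. ∎
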